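\documentclass[a4paper,11pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ass}{Assumption}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\LL}{\mathbb L}
\newcommand{\Fc}{\mathcal F}
\newcommand{\e}{\mathbf e}
\newcommand{\ind}{\mathbf 1}
\newcommand{\dd}{\mathrm d}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\fhat}{\widehat{[f]}}
\newcommand{\lhat}{\widehat{[\ell]}}

\title[Adaptive inverse intensity estimation]{An elementary proof of the
adaptive risk bound for Poisson intensity estimation under unknown error
distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
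We consider Kroll's fully data-driven estimator of a Poisson intensity on the
circle, in the model where every point is displaced by an error whose law is
accessible only through a second sample. We give a short proof of its risk
bound, for the same estimator and the same function classes. In place of
Talagrand's inequality for Poisson processes we use a moment estimate that
follows from one application of the Mecke equation. The proof does not need the
additional assumption on the error density under which the bound was originally
stated, and it allows the constant $2750$ in the penalty to be lowered to $82$.
\end{abstract}

\maketitle

\section{Introduction}

Poisson point processes (PPPs) are the standard model for randomly scattered
events, and the estimation of their intensity is a classical problem of
nonparametric statistics~\cite{Kut98}. For directly observed processes,
adaptive projection estimators were analysed in~\cite{Rey03} by means of
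concentration inequalities. Indirect observations with a known distortion are
treated, for example, in~\cite{AB06}.

This note concerns the model of Kroll~\cite{Kro19}, in which the distortion is
unknown. Take $n$ independent PPPs on $[0,1)$ with intensity function $\lambda$
and shift each of their points, modulo $1$, by an independent error with
density $f$. Besides the shifted processes, an independent sample of pure
errors is recorded, so that the data are
\[
N_1,\ldots,N_n\quad\text{i.i.d.}\qquad\text{and}\qquad
Y_1,\ldots,Y_m\quad\text{i.i.d.}\sim f.
\]
After determining the minimax rates in $n$ and $m$, Kroll constructs a series
estimator whose dimension is selected from the data alone. His main
result,\footnote{Statement numbers refer to the arXiv version of~\cite{Kro19}
dated February 2019.} Theorem~6 in~\cite{Kro19}, bounds the maximum risk of
this estimator.

The original proof follows the one of Johannes and Schwarz~\cite{JS13} for
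densities. It passes through a partially adaptive estimator, splits the
stochastic error into three processes, and compares the random penalty and the
random range of dimensions with deterministic counterparts from above and from
below. Its main tool is a Talagrand type inequality for PPPs, which is derived
by the entropy method in a separate paper~\cite{Kro16}. For the proofs of three
further lemmas it refers to~\cite{JS13}.

We prove the theorem directly. Apart from basic facts, the only results quoted
are the Mecke equation and Bernstein's inequality for real random variables.
Three observations shorten the argument.
\begin{enumerate}
\item Given $Y_1,\ldots,Y_m$, the estimator is an ordinary penalized projection
estimator of its own conditional target. Thus one noise process suffices, and
neither a lower bound for the estimated weights nor a comparison of the random
range with a larger deterministic one is needed.
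\item The noise enters only through a Euclidean norm. The Mecke equation bounds
a moment of this norm by lower moments, and this inequality can be solved at
once (Lemma~\ref{l:moment}).
\item The random range need not contain the comparison dimension with
overwhelming probability. It is enough that it misses the frequency $j$ with
probability $O(1/(m|[f]_j|^2))$, where $[f]_j$ is the $j$th Fourier coefficient
of $f$, because estimating $[f]_j$ costs that much anyway.
\end{enumerate}
As a by-product, Assumption~2 of~\cite{Kro19} disappears. This matters because
that assumption, as printed, cannot be satisfied (see Subsection~\ref{s:ass2}).

Several ingredients are known. The idea of treating the estimated coefficients
of $f$ as fixed weights comes from work on other estimators in density
deconvolution~\cite{JL21,BJS23}, where it is combined with Talagrand's
inequality. Our handling of small dimensions and of the estimated scale factor
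in the penalty is also close to~\cite{BJS23}. Lemma~\ref{l:select} is a variant
of the standard model selection inequality (see~\cite{BBM99}, or (2.12)
in~\cite{BJS23}), and Lemma~\ref{l:neumann} is essentially due to
Neumann~\cite{Neu97}. Deriving moment bounds from a Stein type identity is an
established technique~\cite{Cha07}, and covariance identities were applied to
norms of infinitely divisible vectors in~\cite{HMR08}. Up to constants,
Lemma~\ref{l:moment} could also be deduced from~\cite{Rey03}; its interest here
lies in its short proof.

Section~\ref{s:meth} describes the setting and Section~\ref{s:adap} states the
theorem. Appendix~\ref{s:proofs} contains its proof, including the proofs of
all four lemmas.

\section{Methodology}\label{s:meth}

\subsection{Notation}
Let $\LL^2=\LL^2([0,1),\dd t)$, $\e_j(t)=\exp(2\pi\mathrm ijt)$ and
$[g]_j=\int_0^1g(t)\e_j(-t)\,\dd t$. A strictly positive symmetric sequence
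$\omega=(\omega_j)_{j\in\Z}$ defines the norm
$\|g\|_\omega^2=\sum_j\omega_j|[g]_j|^2$, with scalar product
$\langle\cdot,\cdot\rangle_\omega$. The map $\Pi_kg=\sum_{|j|\le k}[g]_j\e_j$
is an orthogonal projection for every such scalar product. We put
$x_+=x\vee0$ and $\log_+x=\log(x\vee1)$, and $\|X\|_{L^q}=(\E|X|^q)^{1/q}$ for
a random variable $X$.

\subsection{Sequence space representation}
The superposition $N=N_1+\dots+N_n$ is a PPP with intensity function $n\ell$,
where $\ell=\lambda\star f$ is the circular convolution. Hence
$[\ell]_j=[\lambda]_j[f]_j$, and
\[
\lhat_j:=\frac1n\int_0^1\e_j(-t)\,\dd N(t)=[\ell]_j+\xi_j,\qquad
\E\xi_j=0,\qquad\E|\xi_j|^2=\frac{[\ell]_0}{n}.
\]

\subsection{Orthonormal series estimator}
With $\fhat_j=\frac1m\sum_{i=1}^m\e_j(-Y_i)$, let $\beta_j=1/\fhat_j$ if
$|\fhat_j|^2\ge1/m$, and $\beta_j=0$ otherwise. Thus $\beta_0=1$ and
$|\beta_{-j}|^2=|\beta_j|^2\le m$. The estimator with dimension parameter
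$k\in\N_0$ is
\[
\widehat\lambda_k=\sum_{|j|\le k}\beta_j\lhat_j\e_j.
\]

\subsection{Model assumptions}
For $r>0$ and $d\ge1$, the intensity and the error density range over
\begin{align*}
\Lambda_\gamma^r&=\{\lambda\in\LL^2:\lambda\ge0,\ \|\lambda\|_\gamma^2\le r\},\\
\Fc_\alpha^d&=\{f\in\LL^2:f\ge0,\ [f]_0=1,\
d^{-1}\le|[f]_j|^2/\alpha_j\le d\text{ for all }j\in\Z\}.
\end{align*}
Our only hypothesis is the standing assumption of~\cite{Kro19}.

\begin{ass}\label{ass}
The sequences $\gamma,\alpha,\omega$ are strictly positive and symmetric, with
$\gamma_0=\alpha_0=\omega_0=1$ and $\gamma_j\ge1$. Both $\omega_j/\gamma_j$ and
$\alpha_j$ are non-increasing in $j\ge0$, and
$\rho:=\sum_{j\in\Z}\alpha_j<\infty$.
\end{ass}

By the Cauchy--Schwarz inequality, all $\lambda\in\Lambda_\gamma^r$ and
$f\in\Fc_\alpha^d$ satisfy $\|\ell\|_\infty\le\sqrt{rd\rho}$. Moreover,
$[\ell]_0\le\sqrt r$ and
\begin{equation}\label{eq:bias}
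\|\lambda-\Pi_k\lambda\|_\omega^2\le r\frac{\omega_k}{\gamma_k},\qquad
\sum_{j\ne0}\omega_j|[\lambda]_j|^2\Big(1\wedge\frac1{m\alpha_j}\Big)
\le r\Phi_m,
\end{equation}
where
\[
\Phi_m=\sup_{j\ge1}\frac{\omega_j}{\gamma_j}\Big(1\wedge\frac1{m\alpha_j}\Big)
\]
is the minimax rate in $m$ identified in~\cite{Kro19}. We write $\lesssim$ for
an inequality up to a factor that depends only on $r,d,\alpha,\omega$ and the
penalty constant $\kappa$ below. In particular, the factor does not depend on
$n,m,\lambda$ or $f$.

\section{Adaptive estimation}\label{s:adap}

\subsection{Fully adaptive estimation}
For $k\in\N_0$, $x\ge0$ and $j\ge1$, put
\[
\varphi_k(x)=(2k+1)\,x\,\frac{\log(x\vee(k+4))}{\log(k+4)},\qquad
\tau_j=\frac{(2j+1)\,\omega_j^+\log(n+4)}{n}\vee\frac{\log m}{m},
\]
where $\omega_j^+=\max_{0\le i\le j}\omega_i$. Further, let
\[
\widehat\Delta_k=\max_{0\le j\le k}\omega_j|\beta_j|^2,\quad
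\widehat\delta_k=\varphi_k(\widehat\Delta_k),\qquad
\Delta_k^\alpha=\max_{0\le j\le k}\frac{\omega_j}{\alpha_j},\quad
\delta_k^\alpha=\varphi_k(\Delta_k^\alpha).
\]
The random range of dimensions and its deterministic counterpart end at
\begin{align*}
\widehat K_{nm}&=\max\{0\le k\le n\wedge m:
|\fhat_j|^2\ge\tau_j\text{ for all }1\le j\le k\},\\
K_{nm}^{\alpha-}&=\max\{0\le k\le n\wedge m:
\alpha_j\ge4d\tau_j\text{ for all }1\le j\le k\}.
\end{align*}
These are the quantities $\widehat N_n\wedge\widehat M_m$ and
$N_n^{\alpha-}\wedge M_m^{\alpha-}$ of~\cite{Kro19}. The contrast used there,
$\Upsilon(t)=\|t\|_\omega^2-2\Re\langle\widehat\lambda_{n\wedge m},t\rangle_\omega$,
equals $-\|\widehat\lambda_k\|_\omega^2$ at $t=\widehat\lambda_k$ for
$k\le n\wedge m$. The selection rule can therefore be written as
\[
\widehat k\in\operatorname*{argmin}_{0\le k\le\widehat K_{nm}}
\{-\|\widehat\lambda_k\|_\omega^2+\pen_k\},\qquad
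\pen_k=\kappa\,(\lhat_0\vee1)\,\frac{\widehat\delta_k}{n},
\]
with ties broken in any measurable way. Kroll's estimator corresponds to
$\kappa=2750$.

\begin{thm}\label{thm}
Let Assumption~\ref{ass} hold and let $\kappa\ge82$. Then, for all $n,m\in\N$,
\[
\sup_{\lambda\in\Lambda_\gamma^r}\sup_{f\in\Fc_\alpha^d}
\E\|\widehat\lambda_{\widehat k}-\lambda\|_\omega^2\lesssim
\min_{0\le k\le K_{nm}^{\alpha-}}
\max\Big\{\frac{\omega_k}{\gamma_k},\frac{\delta_k^\alpha}{n}\Big\}
+\Phi_m+\frac1n.
\]
\end{thm}

This contains Theorem~6 of~\cite{Kro19}, which has one more hypothesis and a
further summand $1/m$ on the right-hand side.

\subsection{The additional assumption}\label{s:ass2}
Assumption~2 of~\cite{Kro19} requires
\[
\exp\big(-m\alpha_{M_m^{\alpha+}+1}/(128d)\big)\le C(\alpha,d)\,m^{-5}
\qquad\text{for all }m\in\N.
\]
Here $M_m^{\alpha+}+1$ is the least $j\in\{1,\ldots,m\}$ with
$4dm\alpha_j<\log m$, whenever there is such a $j$. As $m\alpha_m\le\rho$,
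there is one once $\log m>4d\rho$. The left-hand side then exceeds
$m^{-1/(512d^2)}$, so the requirement contradicts Assumption~\ref{ass}.
Theorem~\ref{thm} shows that the risk bound is nevertheless true, without any
change to the estimator.

\subsection{Examples of convergence rates}
Theorem~\ref{thm} applies to polynomial and exponential sequences alike. For
instance, take $\omega_j=|j|^{2s}$, $\gamma_j=|j|^{2p}$ and
$\alpha_j=|j|^{-2a}$ for $j\ne0$, with $p>s\ge0$ and $a>1/2$. Then
$\delta_k^\alpha\asymp k^{2s+2a+1}$ and
$\Phi_m\asymp m^{-((p-s)\wedge a)/a}$, and for large $n$ and $m$
\[
K_{nm}^{\alpha-}\asymp(n/\log n)^{1/(2s+2a+1)}\wedge(m/\log m)^{1/(2a)}.
\]
The choice $k=\lfloor n^{1/(2p+2a+1)}\rfloor\wedge K_{nm}^{\alpha-}$ gives the
rate
\[
n^{-2(p-s)/(2p+2a+1)}+(m/\log m)^{-(p-s)/a}+m^{-1}.
\]
Up to the logarithm in $m$, this is the minimax rate in Table~1
of~\cite{Kro19}. We do not revisit the lower bounds behind that table.

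\appendix

\section{Proofs of Section~\ref{s:adap}}\label{s:proofs}

\subsection{Proof of Theorem~\ref{thm}}
Fix $\lambda\in\Lambda_\gamma^r$, $f\in\Fc_\alpha^d$ and
$k^*\le K_{nm}^{\alpha-}$, and abbreviate $K=\widehat K_{nm}$. Put
\[
\theta=\sum_{|j|\le K}\beta_j[f]_j[\lambda]_j\e_j,\qquad
\eta=\sum_{|j|\le K}\beta_j\xi_j\e_j,\qquad
V_k=\sum_{|j|\le k}\omega_j|\beta_j|^2|\xi_j|^2.
\]
For $k\le K$ we have $\widehat\lambda_k=\Pi_k(\theta+\eta)$ and
$V_k=\|\Pi_k\eta\|_\omega^2$. Apply Lemma~\ref{l:select} with $k=k^*\wedge K$,
and note that
\[
\|\theta-\Pi_{k^*\wedge K}\theta\|_\omega=\|\theta-\Pi_{k^*}\theta\|_\omega
\le\|\theta-\lambda\|_\omega+\|\lambda-\Pi_{k^*}\lambda\|_\omega.
\]
Together with~\eqref{eq:bias} and $(x+y)^2\le2x^2+2y^2$, this gives
\begin{equation}\label{eq:dec}
\E\|\widehat\lambda_{\widehat k}-\lambda\|_\omega^2
\le12r\frac{\omega_{k^*}}{\gamma_{k^*}}+14\,\square_1+6\,\square_2+2\,\square_3,
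\end{equation}
where
\[
\square_1=\E\|\theta-\lambda\|_\omega^2,\qquad
\square_2=\E\,\pen_{k^*\wedge K},\qquad
\square_3=\E\max_{k\le K}(3V_k-\pen_k)_+.
\]
For the first two terms we use the events
$A_j=\{|\fhat_j|^2<\alpha_j/(4d)\}$. Since $k^*\le K_{nm}^{\alpha-}$, we have
$\alpha_j/(4d)\ge\tau_j\ge m^{-1}\log m$ for $1\le j\le k^*$, and
Lemma~\ref{l:tail} yields
\begin{equation}\label{eq:A}
\P(A_j)\le e^{5d}/m,\qquad1\le j\le k^*.
\end{equation}

\medskip
\noindent\emph{Upper bound for $\square_1$}:
Let $1\le j\le k^*$. If none of $A_1,\ldots,A_j$ occurs, then $K\ge j$. Since
$j\alpha_j\le\rho$, it follows from~\eqref{eq:A} that
\[
\P(K<j)\le1\wedge\frac{e^{5d}j}{m}\lesssim1\wedge\frac1{m\alpha_j}.
\]
By Lemma~\ref{l:neumann}, $\E|\beta_j[f]_j-1|^2$ obeys a bound of the same
order for every $j$. Therefore, by~\eqref{eq:bias},
\begin{align*}
\square_1&\le\sum_{j\ne0}\omega_j|[\lambda]_j|^2\,\E|\beta_j[f]_j-1|^2
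+\sum_{1\le|j|\le k^*}\omega_j|[\lambda]_j|^2\,\P(K<|j|)
+\|\lambda-\Pi_{k^*}\lambda\|_\omega^2\\
&\lesssim\Phi_m+\omega_{k^*}/\gamma_{k^*}.
\end{align*}

\medskip
\noindent\emph{Upper bound for $\square_2$}:
The function $\varphi_k(x)$ is non-decreasing in $k$ and in $x$. As
$\log(k+4)\ge1$, it satisfies $\varphi_k(cx)\le c(1+\log_+c)\varphi_k(x)$ for
$c\ge0$. With $c_j=\alpha_j|\beta_j|^2$ we have
$\omega_j|\beta_j|^2\le c_j\Delta_{k^*}^\alpha$ for $0\le j\le k^*$, and thus
\[
\widehat\delta_{k^*\wedge K}
\le\delta_{k^*}^\alpha\max_{0\le j\le k^*\wedge K}c_j(1+\log_+c_j).
\]
If $j=0$ or $A_j$ does not occur, then $c_j\le4d$ and the $j$th term is at most
$16d^2$. For $1\le j\le K$ we always have $c_j\le|\beta_j|^2\le m$ and
$|\beta_j|^2\log m\le m$, so the $j$th term is at most $2m\alpha_j$. The
independence of the two samples and~\eqref{eq:A} now give
\[
\square_2\le\kappa(1+\sqrt r)\,\frac{\delta_{k^*}^\alpha}{n}
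\Big(16d^2+\sum_{j=1}^{k^*}2m\alpha_j\P(A_j)\Big)
\le\kappa(1+\sqrt r)(16d^2+2e^{5d}\rho)\,\frac{\delta_{k^*}^\alpha}{n}.
\]

\medskip
\noindent\emph{Upper bound for $\square_3$}:
Choose $k_0\in\N$, depending only on $rd\rho$, such that
\begin{equation}\label{eq:k0}
64\log^2(k+4)\le k\quad\text{and}\quad32\sqrt{rd\rho}\,\log(k+4)\le2k+1
\qquad\text{for all }k>k_0.
\end{equation}
Put $y_k=\widehat\Delta_k\vee(k+4)$. Since
$\omega_j|\beta_j|^2\le\omega_j/\tau_j\le n$ for $1\le j\le K$, we have
\begin{equation}\label{eq:y}
y_k\le n+4\quad\text{and}\quad
\widehat\delta_k\le2y_k^2\log y_k\le2y_k^{5/2}\qquad\text{for }k\le K.
\end{equation}
Let $\mu=[\ell]_0\vee1$ and $\Xi=\{\lhat_0\vee1<\mu/2\}$. Because
$\kappa/2\ge41\ge15e$,
\begin{equation}\label{eq:three}
\max_{k\le K}(3V_k-\pen_k)_+\le3V_{k_0}
+\frac{41\mu\widehat\delta_K}{n}\ind_\Xi
+3\sum_{k_0<k\le K}\Big(V_k-\frac{5e\mu\widehat\delta_k}{n}\Big)_+.
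\end{equation}
For the first term, independence and Lemma~\ref{l:neumann} give
\[
\E V_{k_0}\le\frac{4d\sqrt r}{n}\sum_{|j|\le k_0}\frac{\omega_j}{\alpha_j}
\lesssim\frac1n.
\]
The event $\Xi$ is empty unless $[\ell]_0>2$. In that case $P=n\lhat_0$ is
Poisson with mean $n\mu$, and
$\P(\Xi)\le2^{n\mu/2}\,\E2^{-P}=(2/e)^{n\mu/2}\le(2/e)^n$. In view
of~\eqref{eq:y}, the second term also has expectation $\lesssim1/n$.

For the sum we condition on $Y=(Y_1,\ldots,Y_m)$. This fixes $K$ and all
$\beta_j$ and does not change the law of the $\xi_j$. Let $k_0<k\le K$ and set
\[
D=2k+1,\qquad L=\frac{\log y_k}{\log(k+4)}\ge1,\qquad q=4\log y_k.
\]
Since $n\ge k>k_0$, the estimates~\eqref{eq:k0} and~\eqref{eq:y} show that
$4q^2\le n$ and $2q\|\ell\|_\infty\le DL/4$. The bound of Lemma~\ref{l:moment}
is therefore at most $\frac74e\mu DL\le5\mu DL$. As
$V_k\le\widehat\Delta_k\sum_{|j|\le k}|\xi_j|^2$ and
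$\widehat\delta_k=DL\widehat\Delta_k$, we obtain
\[
\E[V_k^{q+1}\mid Y]\le w^{q+1}\qquad\text{with }w=5\mu\widehat\delta_k/n.
\]
The inequality $(x-ew)_+\le x^{q+1}/(ew)^q$ for $x\ge0$ and~\eqref{eq:y} yield
\[
\E[(V_k-ew)_+\mid Y]\le we^{-q}=wy_k^{-4}\le\frac{10\mu}{n}(k+4)^{-3/2}.
\]
This is summable in $k$, so~\eqref{eq:three} implies $\square_3\lesssim1/n$.

\medskip
It remains to insert the three bounds into~\eqref{eq:dec} and to minimize over
$k^*$.\qed

\subsection{Auxiliary results}
The first lemma is deterministic.

\begin{lem}\label{l:select}
Let $\theta,\eta$ be trigonometric polynomials, let
$\pen_0,\ldots,\pen_K\ge0$, and let $\widehat k$ minimize
$-\|\Pi_k(\theta+\eta)\|_\omega^2+\pen_k$ over $0\le k\le K$. Write
$B_k=\|\theta-\Pi_k\theta\|_\omega^2$ and $V_k=\|\Pi_k\eta\|_\omega^2$. Then,
for every $k\le K$,
\[
\|\Pi_{\widehat k}(\theta+\eta)-\theta\|_\omega^2
\le3B_k+3\,\pen_k+\max_{k'\le K}(3V_{k'}-\pen_{k'})_+.
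\]
\end{lem}

\begin{proof}
The left-hand side equals $B_{\widehat k}+V_{\widehat k}$. If
$\widehat k\ge k$, minimality gives
\[
\pen_{\widehat k}-\pen_k\le\|(\Pi_{\widehat k}-\Pi_k)(\theta+\eta)\|_\omega^2
\le2B_k+2V_{\widehat k},
\]
whence
$B_{\widehat k}+V_{\widehat k}\le3B_k+\pen_k+(3V_{\widehat k}-\pen_{\widehat k})$.
If $\widehat k<k$, minimality gives
$\|(\Pi_k-\Pi_{\widehat k})(\theta+\eta)\|_\omega^2\le\pen_k$. Then
$B_{\widehat k}-B_k\le2\,\pen_k+2(V_k-V_{\widehat k})$, whence
$B_{\widehat k}+V_{\widehat k}\le B_k+3\,\pen_k+(3V_k-\pen_k)$.
\end{proof}

The next lemma replaces Talagrand's inequality. It uses the Mecke equation
\cite[Theorem~4.1]{LP18}: a PPP $N$ with finite intensity measure $\nu$
satisfies
\[
\E\int F(t,N)\,\dd N(t)=\int\E F(t,N+\delta_t)\,\dd\nu(t)
\]
for every measurable real $F$ with
$\int\E|F(t,N+\delta_t)|\,\dd\nu(t)<\infty$, where $\delta_t$ is the Dirac
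measure at $t$.

\begin{lem}\label{l:moment}
For $k\in\N_0$, $D=2k+1$ and real $q\ge1$,
\[
\Big\|n\sum_{|j|\le k}|\xi_j|^2\Big\|_{L^{q+1}}\le
\max\Big\{\frac{4q^2D}{n},\ e\Big(\frac32D[\ell]_0+2q\|\ell\|_\infty\Big)\Big\}.
\]
\end{lem}

\begin{proof}
Equip $\mathbb C^D$ with the real scalar product
$z\cdot z'=\Re\sum_jz_j\overline{z'_j}$. Put $\dd\nu=n\ell(t)\,\dd t$ and
\[
v(t)=n^{-1/2}(\e_j(-t))_{|j|\le k},\qquad
Z=\int v\,\dd(N-\nu)=\sqrt n\,(\xi_j)_{|j|\le k}.
\]
We have to bound $x^2$, where $x=\||Z|\|_{L^{2q+2}}$. Clearly
$|v(t)|=b:=\sqrt{D/n}$ and $\int b^2\,\dd\nu=T:=D[\ell]_0$. By Parseval's
identity, $\int(z\cdot v)^2\,\dd\nu\le\|\ell\|_\infty|z|^2$. All moments of
$|Z|$ are finite because $N([0,1))$ is Poisson. With $h(z)=|z|^{2q}z$, the
Mecke equation for $F(t,N)=v(t)\cdot h(Z)$ gives
\begin{equation}\label{eq:mecke}
x^{2q+2}=\E[Z\cdot h(Z)]=\E\int v\cdot\big(h(Z+v)-h(Z)\big)\,\dd\nu.
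\end{equation}
Let $S=|Z|+b$. By the mean value theorem,
$|Z+v|^{2q}-|Z|^{2q}=\vartheta\,(2Z\cdot v+b^2)$ with
$0\le\vartheta\le qS^{2q-2}$. Hence the integrand in~\eqref{eq:mecke} equals
\[
b^2|Z+v|^{2q}+\vartheta\,(Z\cdot v)(2Z\cdot v+b^2)
\le b^2S^{2q}+qS^{2q-2}\big(2(Z\cdot v)^2+b^3S\big).
\]
Integrating and using $\|S\|_{L^{2q+2}}\le x+b$, we arrive at
\[
x^{2q+2}\le(x+b)^{2q}\Big(T+2q\|\ell\|_\infty+\frac{qb}{x+b}\,T\Big).
\]
If $x\le2qb$, then $x^2\le4q^2D/n$. Otherwise $(x+b)^{2q}\le ex^{2q}$ and
$qb/(x+b)\le1/2$, so that $x^2\le e(3T/2+2q\|\ell\|_\infty)$.
\end{proof}

The last two lemmas concern a single empirical coefficient of a density
$f\in\Fc_\alpha^d$.

\begin{lem}\label{l:neumann}
For every $j\in\Z$,
\[
\E|\beta_j|^2\le\frac{4d}{\alpha_j}\qquad\text{and}\qquad
\E|\beta_j[f]_j-1|^2\le4\wedge\frac{34d}{m\alpha_j}.
\]
\end{lem}

\begin{proof}
Let $U=\sqrt m\,|\fhat_j-[f]_j|$. The variables $\e_j(-Y_i)-[f]_j$ are
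independent and centred, with modulus at most $2$ and variance at most $1$.
Expanding the powers gives $\E U^2\le1$ and
$\E U^4\le(4m+3m(m-1))/m^2\le4$. We claim that
\[
|\beta_j[f]_j|\vee|\beta_j[f]_j-1|\le1+U\qquad\text{and}\qquad
\sqrt m\,|[f]_j|\,|\beta_j[f]_j-1|\le(1+U)^2.
\]
If $\beta_j\ne0$, both bounds follow from
$|\beta_j[f]_j-1|=|\beta_j|U/\sqrt m\le U$. If $\beta_j=0$, the first is
trivial and the second follows from $\sqrt m\,|[f]_j|\le1+U$. Now square, and
use $\E(1+U)^2\le4$, $\E(1+U)^4\le(1+\sqrt2)^4\le34$ and
$|[f]_j|^2\ge\alpha_j/d$.
\end{proof}

Bernstein's inequality \cite[Chapter~2]{BLM13} states that the mean
$\overline X$ of $m$ i.i.d.\ real random variables with $|X_1-\E X_1|\le c$ and
variance at most $\sigma^2$ satisfies
\[
\P(\overline X\le\E X_1-t)\le\exp\Big(-\frac{mt^2}{2\sigma^2+2ct/3}\Big),
\qquad t>0.
\]

\begin{lem}\label{l:tail}
If $j\ge1$ and $\alpha_j/(4d)\ge m^{-1}\log m$, then
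$\P\big(|\fhat_j|^2<\alpha_j/(4d)\big)\le e^{5d}/m$.
\end{lem}

\begin{proof}
Put $t=\sqrt{\alpha_j/(4d)}$, so that $|[f]_j|\ge2t$ and
$|[f]_{2j}|\le\sqrt{d\alpha_j}=2dt$. Choose $u\in\mathbb C$ with $|u|=1$ and
$u[f]_j=|[f]_j|$, and let $X_i=\Re(u\,\e_j(-Y_i))$. Then
$\overline X\le|\fhat_j|$, $\E X_1\ge2t$ and
\[
2\,\E X_1^2=1+\Re(u^2[f]_{2j})\le1+2dt.
\]
Bernstein's inequality with $c=2$ gives
$\P(|\fhat_j|<t)\le\exp(-mt^2/(1+4dt))$. The function $t\mapsto t^2/(1+4dt)$ is
increasing and $t\ge t_m:=\sqrt{m^{-1}\log m}$. Since
$t_m\log m\le(3/e)^{3/2}\le5/4$, we conclude that
\[
\frac{mt^2}{1+4dt}\ge\frac{\log m}{1+4dt_m}\ge(1-4dt_m)\log m\ge\log m-5d.
\qedhere
\]
\end{proof}

\end{document}
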